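\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\bE{\mathbb{E}}
\def\bN{\mathbb{N}}
\def\bR{\mathbb{R}}
\def\bZ{\mathbb{Z}}
\def\cA{\mathcal{A}}
\def\cE{\mathcal{E}}
\def\cH{\mathcal{H}}
\def\cL{\mathcal{L}}
\def\cN{\mathcal{N}}
\def\cQ{\mathcal{Q}}
\def\cS{\mathcal{S}}
\def\NN{\mathcal{NN}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Approximation bounds for norm constrained neural networks on low dimensional sets, with applications to interpolation and regression}
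\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how large the weights of a ReLU network must be in order to approximate $\alpha$-H\"older functions on a subset of $[0,1]^d$ of Minkowski dimension $t$. Under a norm constraint $K$, the worst-case error is $K^{-\alpha/(\gamma-\alpha)}$ for an explicit $\gamma=\gamma(t,d)$, up to an arbitrarily small change of the exponent, at all depths between a constant and a small multiple of $\log K$. For $4\le t\le d$ we have $\gamma=\frac t2+\frac{3(d-t)}{2(d-1)}$, while on manifolds $\gamma$ can be replaced by $t/2$. Thus control of the norm, unlike control of the size, does not adapt to the Minkowski dimension. The lower bound comes from a restriction theorem, which says that a network of any width loses almost all of its nonlinearity on most cubes of a certain Cantor set. As applications, we find the norm needed to interpolate separated data and the worst-case rate of norm regularized least squares. We also show that some convex Lipschitz functions of two variables need polynomially large norm unless the depth is at least logarithmic.
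\end{abstract}

\section{Introduction}

A common explanation for the success of deep learning in high dimension is that the data lie on a low dimensional set. For networks of limited size this explanation is well supported. On a $t$-dimensional manifold, about $\epsilon^{-t/\alpha}$ weights suffice to approximate an $\alpha$-H\"older function with error $\epsilon$, and least squares attains the rate $n^{-2\alpha/(2\alpha+t)}$ up to logarithms \cite{schmidthieber}. Nakada and Imaizumi \cite{nakada} showed that no manifold structure is needed: a bound on the Minkowski dimension is enough. Sharper results of this type are given in \cite{nagler}.

These results do not cover networks with more weights than samples, whose generalization is usually explained through norms of the weights \cite{neyshabur,golowich}. Jiao, Wang and Yang \cite{jwy} therefore studied the approximation error as a function of a norm bound $K$. It is convenient to write all rates in the form $K^{-\alpha/(\gamma-\alpha)}$, which means that an arbitrary pattern of height one at resolution $1/N$ costs a norm of order $N^\gamma$. On the cube $[0,1]^d$, they proved the upper bound $K^{-\alpha/(d+1)}$, and they deduced $\gamma\ge d/2$ from the Rademacher complexity. Yang and Zhou \cite{yangzhou} reached $\gamma=(d+3)/2$ with one hidden layer, and Maiale \cite{maiale} lowered this by $(d-1)/(4d+2)$ with two. The associated function spaces are studied in \cite{ew,nakhleh}, and compositional targets in \cite{huang}. To our knowledge, the rate on low dimensional sets was not known. The Rademacher bound suggests $\gamma=t/2$, and this is exactly the value for which norm based generalization bounds would give the rate of Nakada and Imaizumi.

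We show that this guess is wrong and find the correct exponent. For sets of Minkowski dimension $t$ in $[0,1]^d$, $d\ge 2$, it is
\begin{equation}\label{gamma}
\gamma=\gamma(t,d):=
\begin{cases}
1+t, & 0<t\le 1,\\[2pt]
2+\dfrac{(t-1)(d-4)_+}{2(d-1)}, & 1\le t\le d.
\end{cases}
\end{equation}
More precisely, let $\cE_t(W,L,K)$ be the worst error, over these sets and over the H\"older ball, of networks with width $W$, depth $L$ and norm at most $K$. For $\alpha<\gamma$ and any $\eta>0$, we prove that
\[
(C^LK)^{-\frac{\alpha}{\gamma-\alpha}-\eta}\lesssim \cE_t(W,L,K)\lesssim K^{-\frac{\alpha}{\gamma-\alpha}+\eta}.
\]
The lower bound holds for all $W$ and $L$. The upper bound needs only constant depth and polynomial width. For $t=d\ge4$ we have $\gamma=d/2$, so the exponent in the lower bound of \cite{jwy} cannot be improved there. In every other case $\gamma>t/2$. On manifolds, and on all sets that are at most $t$-dimensional between any two scales, the upper bound holds with $\max\{2,t/2\}$ in place of $\gamma$. For example, Lipschitz functions on a $4$-dimensional manifold in $\bR^{10}$ are approximated at essentially the rate $K^{-1}$, but on the worst $4$-dimensional set the rate is $K^{-1/2}$. We do not determine the exponent for depths of order $\log K$ or more. We do prove that, for $t<d$, it stays above $t/2$ as long as $L\le K^{o(1)}$.

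The main new tool is the restriction theorem (Theorem \ref{restriction}). We construct a Cantor set in which every hyperplane meets very few cubes of each generation. The zero set of a neuron can pass through many of these cubes only by bending, and each bend must be paid for by neurons in earlier layers. It follows that on most of the $M$ cubes of a generation the network is, after rescaling, an affine function plus a network of norm about $K/M$. We then apply the Rademacher bound inside each cube. The plan of first shrinking and then counting goes back to Subbotovskaya, Andreev and H{\aa}stad for Boolean formulas \cite{subbotovskaya,andreev,hastad}, and it was used for the size of shallow ReLU circuits with Boolean inputs in \cite{mukherjee}. Here the restrictions are geometric and the quantity that shrinks is the norm.

We give three applications. First, interpolating arbitrary bounded labels at $\delta^{-t}$ points with separation $\delta$ costs a norm of about $\delta^{-\gamma}$ in the worst case. Second, norm regularized least squares has worst-case rate about $n^{-\alpha/(\alpha+\gamma)}$. It is therefore polynomially slower than size controlled least squares unless $t=d\ge 4$. Third, some convex Lipschitz functions on the square need norm about $\epsilon^{-1/3}$ for error $\epsilon$ at depth $o(\log(1/\epsilon))$, although norm $\epsilon^{-\eta}$ suffices for $C^2$ functions.

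Section \ref{sec: NN} collects the properties of norm constrained networks that we need. Section \ref{sec: approximation} states and proves the approximation bounds. The applications are in Section \ref{sec: application}, and Section \ref{sec: conclusion} lists open problems.

\subsection{Notation}

Throughout, $d\ge2$, $0<t\le d$, and $\gamma$ is given by (\ref{gamma}). We write $\sigma(x)=x_+=\max\{x,0\}$ and $a\lor b=\max\{a,b\}$. Distances, balls and Lipschitz constants in $\bR^d$ refer to the norm $\|\cdot\|_\infty$. The least number of closed balls of radius $r$ that cover $\Omega$ is $\cN_c(\Omega,r)$. For a function $f$, $\|f\|_\infty$ is the supremum of $|f|$ on $[0,1]^d$. The notation $X\lesssim Y$ means $X\le CY$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$. Constants may depend on $d,t,\alpha,\eta$ and on the constant $B$ in Definition \ref{sets}. They never depend on $W$ or $K$, and they depend on $L$ only where we say so.

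\section{Neural networks with norm constraints}\label{sec: NN}

We work in the setting of \cite{jwy}. A network of depth $L$ with parameters $\theta$ computes $\phi_\theta=A_L\phi_L$, where $\phi_0(x)=x$ and $\phi_{l+1}=\sigma(A_l\phi_l+b_l)$. Its width is the size of the largest hidden layer. Let $\|A\|$ be the largest $1$-norm of a row of $A$, and put
\[
\kappa(\theta):=\|A_L\|\prod_{l=0}^{L-1}\max\{\|(A_l,b_l)\|,1\}.
\]
The class $\NN(W,L,K)$ consists of the networks with width at most $W$, depth $L$ and $\kappa(\theta)\le K$. The following facts are Propositions 2.4 and 2.5 of \cite{jwy}.
\begin{enumerate}[label=(N\arabic*),parsep=0pt]
\item Each $\phi\in\NN(W,L,K)$ has a parameterization with $\|A_L\|\le K$ and $\|(A_l,b_l)\|\le1$ for $l<L$. In particular, $\|\phi\|_\infty\le K$ and $\Lip(\phi)\le K$.
\item The classes increase with $W$, $L$ and $K$. If $\phi_i\in\NN(W_i,L,K_i)$, then $c_1\phi_1+c_2\phi_2\in\NN(W_1+W_2,L,|c_1|K_1+|c_2|K_2)$ and $(\phi_1,\phi_2)\in\NN(W_1+W_2,L,K_1\lor K_2)$. Under composition the depths add, and $\phi_2\circ\phi_1$ has norm at most $K_2(K_1\lor1)$.
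\end{enumerate}

The width plays no role in the lower bounds. For $f:[0,1]^d\to\bR$ and $L\ge1$, we set
\[
\|f\|_L:=\inf\{K: f\text{ agrees on }[0,1]^d\text{ with an element of }\NN(W,L,K)\text{ for some }W\}.
\]
For an affine function $\ell(x)=a\cdot x+a_0$ we set $\|\ell\|_0:=\|a\|_1+|a_0|$, and $\|f\|_0=\infty$ for all other $f$.

\begin{proposition}\label{gauge}
For every $L\ge0$, the following hold.
\begin{enumerate}[label=\textnormal{(\roman*)},parsep=0pt]
\item $\|\cdot\|_L$ is a norm where it is finite, and $\|f\|_\infty\lor\Lip(f)\le\|f\|_L$.
\item $\|1\|_L\le1$, and $\|\ell\|_L\le2\|\ell\|_0$ for affine $\ell$. If $L\ge1$, then $\|f\|_{L+1}\le\|f\|_L$.
\item $\|\sigma(f)\|_{L+1}\le\|f\|_L$.
\item Each $f\in\NN(W,L+1,K)$ equals $\sum_ia_i\sigma(f_i)$ with $\sum_i|a_i|\le K$ and $\|f_i\|_L\le1$.
\end{enumerate}
\end{proposition}
\begin{proof}
Parts (i) and (ii) follow from (N1), (N2), $1=\sigma(1)$ and $\ell=\sigma(\ell)-\sigma(-\ell)$. For (iii), write $\sigma(f)=K\sigma(f/K)$ and use (N1). For (iv), let $f_i$ be the inputs of the neurons in the last hidden layer of the parameterization (N1).
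\end{proof}

\begin{lemma}[{\cite{golowich}; see \cite[Lemma 2.3]{jwy}}]\label{Rademacher}
Let $L\ge1$, let $x_1,\dots,x_n\in[0,1]^d$, and let $\xi_1,\dots,\xi_n$ be independent uniform signs. Then
\[
\bE\sup_{\|f\|_L\le1}\frac1n\sum_{i=1}^n\xi_if(x_i)\le\sqrt{\frac{2(L+2+\log(d+1))}{n}}.
\]
\end{lemma}

In the upper bounds we manipulate functions that are limits of networks. We write $f\in\cA(S,L,K)$ if, for every $k\in\bN$, some $\phi\in\NN(Sk,L,K)$ satisfies $\|f-\phi\|_\infty\le K/k$. These classes increase with $S,L,K$, and their elements satisfy $\|f\|_\infty\le K$. For a Lipschitz function $g$ on an interval, $V(g)$ denotes the sum of $\sup|g'|$ and the total variation of $g'$. The next rules are quantitative forms of known ones \cite{yarotsky,savarese,ew}.

\begin{proposition}\label{calculus}
Let $f\in\cA(S,L,K)$ and $f_i\in\cA(S_i,L,K_i)$ for $i=1,2$.
\begin{enumerate}[label=\textnormal{(\roman*)},parsep=0pt]
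\item $c_1f_1+c_2f_2\in\cA(S_1+S_2,L,|c_1|K_1+|c_2|K_2)$.
\item If $\|f\|_\infty\le a$ and $g:[-a,a]\to\bR$, then $g\circ f\in\cA(3S,L+1,|g(0)|+4V(g)K)$.
\item If $\|f_i\|_\infty\le a_i$, then $f_1f_2\in\cA(6(S_1+S_2),L+1,24(a_2K_1+a_1K_2))$.
\end{enumerate}
\end{proposition}
\begin{proof}
Part (i) follows from (N2). In (ii) we may assume $0<a\le K$. The piecewise linear interpolant of $g$ at the points $ia/k$, $|i|\le k$, has the form
\[
g_k(u)=g(0)+\sum_{i=0}^{k-1}\big(c_i^+\sigma(u-ia/k)+c_i^-\sigma(-u-ia/k)\big),\qquad\sum_i(|c_i^+|+|c_i^-|)\le2V(g).
\]
It is $V(g)$-Lipschitz on $\bR$ and within $V(g)a/k$ of $g$ on $[-a,a]$. Let $\phi$ be the approximant of $f$. By (N1), the functions $\sigma((\pm\phi-ia/k)/(2K))$ and $\sigma(1)$ form a new hidden layer whose rows have norm at most one. Hence $g_k\circ\phi\in\NN(3Sk,L+1,|g(0)|+4V(g)K)$, and its error is at most $2V(g)K/k$. For (iii), we may assume $a_1a_2>0$. Apply (i) and (ii) to
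\[
f_1f_2=\frac{a_1a_2}{4}\Big[\Big(\frac{f_1}{a_1}+\frac{f_2}{a_2}\Big)^2-\Big(\frac{f_1}{a_1}-\frac{f_2}{a_2}\Big)^2\Big],
\]
using $V(u^2)=12$ on $[-2,2]$.
\end{proof}

\section{Approximation on low dimensional sets}\label{sec: approximation}

We first specify the target functions and the domains. For $\alpha=r+\beta$ with an integer $r\ge0$ and $\beta\in(0,1]$, the H\"older ball $\cH^\alpha$ consists of the functions on $\bR^d$ whose partial derivatives of order at most $r$ are bounded by one, and whose derivatives of order $r$ are $\beta$-H\"older with constant one.

\begin{definition}[Low dimensional sets]\label{sets}
Fix $B\ge1$. We denote by $\cS_t$ the family of sets $\Omega\subseteq[0,1]^d$ such that
\[
\cN_c(\Omega,r)\le Br^{-t},\qquad0<r\le1.
\]
A set $\Omega\in\cS_t$ is \emph{homogeneous} if $\cN_c(\Omega\cap U,r)\le B(R/r)^t$ for every ball $U$ of radius $R$ and every $0<r\le R$.
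\end{definition}

Every set in $\cS_t$ has upper Minkowski dimension at most $t$, and every set of smaller dimension belongs to $\cS_t$ for some $B$. Compact $t$-dimensional $C^1$ submanifolds are homogeneous for some $B$. We study the error
\[
\cE_t(W,L,K):=\sup_{\Omega\in\cS_t}\ \sup_{h\in\cH^\alpha}\ \inf_{\phi\in\NN(W,L,K)}\ \sup_{x\in\Omega}|h(x)-\phi(x)|.
\]

\begin{theorem}\label{main}
Let $0<\alpha<\gamma$ and $\eta>0$.
\begin{enumerate}[label=\textnormal{(\arabic*)},parsep=0pt]
\item There exist $c$ and $L_0$ such that, for $K\ge1$, $W\ge cK^c$ and $L\ge L_0$,
\[
\cE_t(W,L,K)\lesssim K^{-\frac{\alpha}{\gamma-\alpha}+\eta}.
\]
On homogeneous sets, this holds with $\gamma$ replaced by $2\lor\frac t2$, provided $\alpha<2\lor\frac t2$.
\item There exists $C$ such that, for all $W,L\in\bN$ and $K\ge1$,
\[
\cE_t(W,L,K)\gtrsim(C^LK)^{-\frac{\alpha}{\gamma-\alpha}-\eta}.
\]
\item Let $\gamma_0:=\frac t2+1-\frac td$. If $\alpha<\gamma_0$, then for all $W,L\in\bN$ and $K\ge1$,
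\[
\cE_t(W,L,K)\gtrsim(L^{3/2}K)^{-\frac{\alpha}{\gamma_0-\alpha}}.
\]
\end{enumerate}
The lower bounds already hold for the error in $L^1(\mu)$, where $\mu$ is the uniform distribution on a finite set in $\cS_t$. This set and the target function do not depend on $W$.
\end{theorem}

Parts (1) and (2) match, up to an arbitrarily small power of $K$, when $L$ lies between a large constant and a small multiple of $\log K$. Part (3) has a weaker exponent but depends only polynomially on the depth.

\subsection{Upper bounds}

Let $\chi(x):=\prod_{i=1}^d(1-|x_i|)_+$ and $I_M:=\{0,\dots,M\}^d$, so that $\sum_{n\in I_M}\chi(Mx-n)=1$ on $[0,1]^d$. For a multi-index $s$ with $\|s\|_1\le\alpha$, let $\psi_s(x):=x^s\chi(x)$. Note that $|\psi_s|\le\chi$. A H\"older function on a low dimensional set is a sum, over dyadic scales, of sparse combinations of translates of the $\psi_s$. We begin with combinations that have product structure.

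\begin{lemma}\label{tensor}
For nonempty sets $E_1,\dots,E_d\subseteq\{0,\dots,M\}$,
\[
\sum_{n\in E_1\times\dots\times E_d}\psi_s(Mx-n)\in\cA\big(C,\,d+1,\,CM\max_i|E_i|\big).
\]
\end{lemma}
\begin{proof}
The sum equals $\prod_ig_i(x_i)$, where $|g_i|\le1$ and $V(g_i)\lesssim M|E_i|$. Since $x_i\in\cA(1,1,1)$, it suffices to apply Proposition \ref{calculus}(ii) to each factor and then part (iii) $d-1$ times.
\end{proof}

A general combination will be written as an average of products of a periodic function and a combination on a coarser grid. Splitting a table in this way is reminiscent of Lupanov's circuit constructions \cite{lupanov}. A related averaging of modulated ridge functions is the basis of the two-layer construction in \cite{maiale}. The saving comes from the following dual form of the Khintchine inequality.

\begin{lemma}\label{signs}
For each $m\ge2$, there is a family $\Xi$ of at most $(2m)^4$ vectors in $\{\pm1\}^m$, repetitions allowed, with the following property. For every $v\in\bR^m$ there is $w:\Xi\to\bR$ such that $|w|\le\sqrt3\|v\|_2$ and
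\[
\frac1{|\Xi|}\sum_{\xi\in\Xi}w(\xi)\xi=v.
\]
\end{lemma}
\begin{proof}
Evaluate all polynomials of degree at most three over a field with $2^j\in[m,2m)$ elements at $m$ distinct points. Map half of the field to $1$ and the other half to $-1$. This is the standard construction of four-wise independent uniform signs. For $\xi$ uniform in $\Xi$, we get $\bE(u\cdot\xi)^2=\|u\|_2^2$ and $\bE(u\cdot\xi)^4\le3\|u\|_2^4$, so $\bE|u\cdot\xi|\ge\|u\|_2/\sqrt3$ by H\"older's inequality. The functional $u\cdot\xi\mapsto u\cdot v$ thus has norm at most $\sqrt3\|v\|_2$ on a subspace of $L^1(\Xi)$. Its Hahn--Banach extension is given by the required $w$.
\end{proof}

\begin{proposition}\label{table}
Fix $J\in\bN$. Let $N$ be a power of two, let $\Lambda\subseteq I_N$, and let
\[
F(x)=\sum_{n\in\Lambda}c_n\psi_s(Nx-n),\qquad|c_n|\le1.
\]
Let $D(M)$ be the largest number of points of $\Lambda/N$ in a ball of radius $2/M$, and put
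\[
\Gamma:=\sup_{1\le M\le N}\min\big\{M^{3/2}|\Lambda|^{1/2},\ M^2D(M)^{1/2}\big\}.
\]
Then $F\in\cA(CN^{5d},\,J+d+1,\,CN^{3d/(2J)}\Gamma)$, where $C$ may depend on $J$.
\end{proposition}
\begin{proof}
Constants in this proof may depend on $J$. Choose powers of two $1=M_0<\dots<M_{J'}=N$ with $J'\le J$ and $M_j/M_{j-1}\le2N^{1/J}$. For an array $c$ indexed by $I_{M_j}$, set
\[
F_j[c](x):=\sum_{n\in I_{M_j}}c_n\psi^{(j)}(M_jx-n),
\]
where $\psi^{(J')}=\psi_s$ and $\psi^{(j)}=\chi$ for $j<J'$. We call $c$ \emph{$j$-admissible} if, for all $n\in I_{M_j}$,
\begin{equation}\label{admissible}
c_n^2\le(3\cdot5^d)^{J'-j}\,\big|\{p\in\Lambda:\|p/N-n/M_j\|_\infty\le2/M_j\}\big|.
\end{equation}
The given array, extended by zero, is $J'$-admissible. In (\ref{admissible}), each $p$ is counted for at most $5^d$ indices $n$. So a $j$-admissible array satisfies $\|c\|_2^2\lesssim|\Lambda|$ and $\|c\|_\infty^2\lesssim D(M_j)$, and therefore
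\begin{equation}\label{amplitude}
a(c):=\min\{M_j^{-1/2}\|c\|_2,\ \|c\|_\infty\}\lesssim\Gamma/M_j^2.
\end{equation}
We prove by induction on $j$ that every $j$-admissible $c$ satisfies
\begin{equation}\label{claim}
F_j[c]\in\cA\big(C_jM_j^{5d},\,j+d+1,\,C_jN^{3d/(2J)}\Gamma\big).
\end{equation}
For $j=0$ there are $2^d$ terms and $\|c\|_\infty=a(c)\lesssim\Gamma$, so Lemma \ref{tensor} suffices. Now let $j\ge1$, and write $M=M_j$ and $R=M_j/M_{j-1}$.

\textbf{Step 1}: Large coefficients. Split $c=c'+c''$, where $c''$ consists of the $M$ entries of largest modulus. Then $\|c''\|_1\le Ma(c)$ and $\|c'\|_\infty\le a(c)$. Applying Lemma \ref{tensor} to each term of $F_j[c'']$ and using (\ref{amplitude}), we obtain $F_j[c'']\in\cA(CM,d+1,C\Gamma)$.

\textbf{Step 2}: An averaging identity. Let $\Xi$ be the family of Lemma \ref{signs} with $(2R+1)^d$ coordinates, indexed by the residue classes of $\bZ^d$ modulo $2R+1$. We view each $\xi\in\Xi$ as a periodic array $(\xi_n)_{n\in\bZ^d}$, and we extend $c'$ to $\bZ^d$ by zero. For $m\in I_{M_{j-1}}$, the window $\{n:\|n-Rm\|_\infty\le R\}$ contains each residue class exactly once. Lemma \ref{signs} then gives numbers $c_m^\xi$ such that
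\begin{equation}\label{window}
(c_m^\xi)^2\le3\sum_{\|n-Rm\|_\infty\le R}(c'_n)^2,\qquad\frac1{|\Xi|}\sum_{\xi}c_m^\xi\xi_n=c_n'\quad\text{if }\|n-Rm\|_\infty\le R.
\end{equation}
If $\psi^{(j)}(Mx-n)\chi(M_{j-1}x-m)\ne0$, then $\|n-Rm\|_\infty<R+1$, so $n$ lies in the window of $m$. Since the functions $\chi(M_{j-1}x-m)$ sum to one, expanding the products gives
\begin{equation}\label{identity}
F_j[c']=\frac1{|\Xi|}\sum_{\xi\in\Xi}F_j[\xi]\,F_{j-1}[c^\xi]\qquad\text{on }[0,1]^d.
\end{equation}
Each $c^\xi$ is $(j-1)$-admissible. Indeed, when (\ref{admissible}) is inserted into (\ref{window}), each $p$ is counted at most $5^d$ times, and only if $\|p/N-m/M_{j-1}\|_\infty\le2/M_j+1/M_{j-1}\le2/M_{j-1}$.

\textbf{Step 3}: The cost of the average. Splitting $F_j[\xi]$ into residue classes and using Lemma \ref{tensor}, we get $F_j[\xi]\in\cA(CR^d,d+1,CR^dM^2)$. Moreover, $\|F_j[\xi]\|_\infty\le1$, and $\|F_{j-1}[c^\xi]\|_\infty\le\|c^\xi\|_\infty\lesssim R^{d/2}a(c)$ by (\ref{window}). By Proposition \ref{calculus}(iii), (\ref{amplitude}) and the induction hypothesis, each product in (\ref{identity}) has depth $j+d+1$ and norm parameter
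\[
\lesssim R^{3d/2}M^2a(c)+N^{3d/(2J)}\Gamma\lesssim N^{3d/(2J)}\Gamma.
\]
Averaging preserves this bound. The width parameter of the average is $\lesssim R^{4d}(R^d+M_{j-1}^{5d})\lesssim M^{5d}$. Together with Step 1, this proves (\ref{claim}).
\end{proof}

\begin{corollary}\label{sparse}
For each $\eta>0$ there is $L_0$ with the following property. If $F$ is as in Proposition \ref{table} and $|\Lambda|\lesssim N^t$, then $F\in\cA(CN^{5d},L_0,CN^{\gamma+\eta})$. If $D(M)\lesssim(N/M)^t$ for all $1\le M\le N$, then $\gamma$ can be replaced by $2\lor\frac t2$.
\end{corollary}
\begin{proof}
Choose $J\ge3d/(2\eta)$. For $t\le1$, the first claim follows by applying Lemma \ref{tensor} to each term. For $t\ge1$, we use $D(M)\lesssim(N/M)^d$, which gives
\[
\Gamma\lesssim\sup_{1\le M\le N}\min\{M^{3/2}N^{t/2},\ M^{2-d/2}N^{d/2}\}.
\]
If $d\le4$, the second entry is at most $N^2$. If $d>4$, we bound the minimum by the geometric mean with weights $\frac{d-4}{d-1}$ and $\frac3{d-1}$. The powers of $M$ cancel, and the power of $N$ is $\frac{t(d-4)+3d}{2(d-1)}=\gamma$. The second claim follows from $M^2(N/M)^{t/2}\le N^{2\lor(t/2)}$.
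\end{proof}

\begin{proof}[Proof of Theorem \ref{main} (Upper bound)]
Let $T_y$ be the Taylor polynomial of $h$ of degree $r$ at $y$, so that $|h(x)-T_y(x)|\lesssim\|x-y\|_\infty^\alpha$. For dyadic $N$, define
\[
h_N(x):=\sum_{n\in I_N}\chi(Nx-n)T_{n/N}(x),
\]
and put $h_{1/2}:=0$. Then $\|h-h_N\|_\infty\lesssim N^{-\alpha}$. For $N\ge2$, the refinement relation $\chi(Nx/2-m)=\sum_{n\in I_N}\chi(n/2-m)\chi(Nx-n)$ on $[0,1]^d$ gives
\[
h_N(x)-h_{N/2}(x)=\sum_{n\in I_N}\chi(Nx-n)\Big[T_{n/N}(x)-\sum_{m\in I_{N/2}}\chi(n/2-m)T_{2m/N}(x)\Big].
\]
The weights $\chi(n/2-m)$ sum to one. On the ball $\|Nx-n\|_\infty\le1$, every polynomial that occurs in the bracket is within $CN^{-\alpha}$ of $h$. So the bracket, written as a polynomial in $Nx-n$, has coefficients $\lesssim N^{-\alpha}$. The same is true of $T_n$ when $N=1$.

Only the indices in $\Lambda_N:=\{n\in I_N:\dist(n/N,\Omega)<1/N\}$ contribute on $\Omega$. We have $|\Lambda_N|\lesssim N^t$, and $D(M)\lesssim(N/M)^t$ if $\Omega$ is homogeneous. Hence, on $\Omega$, the difference $h_N-h_{N/2}$ is $CN^{-\alpha}$ times a sum of boundedly many functions covered by Corollary \ref{sparse}. Summing over the dyadic scales up to $N$, we see that $h_N$ agrees on $\Omega$ with an element of
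\[
\cA(CN^{5d},L_0,CN^{\gamma-\alpha+\eta}).
\]
Take the largest dyadic $N$ with $CN^{\gamma-\alpha+\eta}\le K$. If there is none, then $K\lesssim1$ and the zero network suffices. Choosing $k=\lceil KN^\alpha\rceil$ in the definition of $\cA$ gives a network of width polynomial in $K$ with error $\lesssim N^{-\alpha}\lesssim K^{-\alpha/(\gamma-\alpha+\eta)}$. Since $\eta$ is arbitrary, part (1) follows. The homogeneous case is identical.
\end{proof}

\subsection{Lower bounds}

When $d>4$ and $t\ge1$, the two entries in the definition of $\Gamma$ balance if the set consists of $M$ cubes of side $1/M$, each filled with a full grid. The construction then spends a factor $M^2$ on locating the input within its cube. We show that this cost cannot be avoided if the cubes are in general position at every scale. The basic pattern is given by the next lemma.

\begin{lemma}\label{pattern}
Let $k\ge2$ be even and $b=k^d$. There is a set $P\subseteq b^{-1}\{0,\dots,b-1\}^d$ of $b$ points with the following properties.
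\begin{enumerate}[label=\textnormal{(\roman*)},parsep=0pt]
\item Each box $k^{-1}(m+[0,\frac12]^d)$, $m\in\{0,\dots,k-1\}^d$, contains exactly one of the cells $p+[0,1/b]^d$, $p\in P$.
\item For any $a\ne0$ and $a_0\in\bR$, at most $H$ points $p\in P$ satisfy $|a\cdot p+a_0|\le2\|a\|_1/b$. Here $H=C_d\log b\ge1$, and $C_d$ depends only on $d$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each box in (i) is a union of $2^{-d}b^{d-1}$ cells of side $1/b$. Choose one cell in each box, uniformly and independently, and let $P$ be the set of their lower corners.

Suppose $\|a\|_1=1$, so that $|a_i|\ge1/d$ for some $i$. Counting along lines in the $i$-th direction, we see that the slab $|a\cdot x+a_0|\le4/b$ contains at most $(8d+1)b^{d-1}$ points of the grid. The number $Y$ of points of $P$ in the slab is therefore a sum of independent Bernoulli variables with $\bE Y\le2^d(8d+1)$. Hence $\bE e^Y$ is bounded in terms of $d$, and $\Pr(Y>H)\lesssim e^{-H}$.

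In (ii) we may assume $\|a\|_1=1$ and $|a_0|\le2$. Take a $1/b$-net of the unit sphere of $\|\cdot\|_1$ and a $1/b$-net of $[-2,2]$. They give $\lesssim b^{d+1}$ slabs of the above form. Within the cube, each slab in (ii) is contained in one of them. A union bound finishes the proof.
\end{proof}

We fix such a set $P$. The \emph{children} of a cube $Q=x_Q+r[0,1]^d$ are the $b$ cubes $x_Q+r(p+[0,1/b]^d)$, $p\in P$. Given a root cube $Q_0\subseteq[0,1]^d$ of side $\rho$, we denote by $\cQ_j$ its $j$-th generation. It consists of $b^j$ cubes of side $\rho b^{-j}$.

For a function $f$ and a cube $Q\subseteq[0,1]^d$ of side $r$, let
\[
f_Q(y):=r^{-1}f(x_Q+ry),\qquad y\in[0,1]^d.
\]
This rescaling commutes with $\sigma$, and $\Lip(f_Q)$ is the Lipschitz constant of $f$ on $Q$. We measure the nonlinearity of $f$ on $Q$, and the slope of $f$ on cubes where it vanishes, by
\[
[f]_{L,Q}:=\inf_{\ell\text{ affine}}\|f_Q-\ell\|_L,\qquad z(f,Q):=\begin{cases}\Lip(f_Q),&\text{if $f$ has a zero in $Q$},\\0,&\text{otherwise}.\end{cases}
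\]
The first quantity is a seminorm, and it is finite whenever $\|f\|_L$ is. The following two lemmas bound each quantity in terms of the other.

\begin{lemma}\label{layer}
If $L\ge0$ and $\|f\|_L<\infty$, then $[\sigma(f)]_{L+1,Q}\le5\big([f]_{L,Q}+z(f,Q)\big)$.
\end{lemma}
\begin{proof}
If $f$ has no zero in $Q$, then $\sigma(f)$ equals $f$ or $0$ on all of $Q$. Hence $[\sigma(f)]_{L+1,Q}\le[f]_{L,Q}$, both sides being zero when $L=0$.

Otherwise, write $z=z(f,Q)$ and take any $v>[f]_{L,Q}$. Then $f_Q=\ell+g$ with $\ell(y)=a\cdot y+a_0$ and $\|g\|_L\le v$. We have $\|a\|_1=\Lip(\ell)\le z+v$. Since $f_Q$ vanishes somewhere, $|a_0|\le|f_Q(0)|+|g(0)|\le z+v$. By Proposition \ref{gauge},
\[
\|\sigma(f_Q)\|_{L+1}\le\|f_Q\|_L\le2\|\ell\|_0+v\le5(z+v).\qedhere
\]
\end{proof}

\begin{lemma}\label{generation}
If $L\ge0$ and $\|f\|_L<\infty$, then
\[
\sum_{Q'\text{ child of }Q}z(f,Q')\le Hz(f,Q)+2b^2[f]_{L,Q}.
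\]
\end{lemma}
\begin{proof}
Each of the $b$ terms is at most $z:=z(f,Q)$. This proves the claim if $z\le2b[f]_{L,Q}$.

Otherwise, we can write $f_Q=\ell+g$ with $\ell(y)=a\cdot y+a_0$ and $\|g\|_L<z/(2b)$. Then $\|a\|_1\ge z-\Lip(g)\ge z/2>0$. At any zero $y$ of $f_Q$,
\[
|\ell(y)|=|g(y)|\le z/(2b)\le\|a\|_1/b.
\]
If this zero lies in the cell $p+[0,1/b]^d$, then $|\ell(p)|\le2\|a\|_1/b$. By Lemma \ref{pattern}(ii), at most $H$ children contain a zero of $f$, so the sum is at most $Hz$.
\end{proof}

\begin{theorem}[Restriction]\label{restriction}
For any root cube, all $J,L\ge0$ and all $f$ with $\|f\|_L<\infty$,
\begin{equation}\label{shrink}
\sum_{Q\in\cQ_J}[f]_{L,Q}\le(2H)^J(15b^2)^L\|f\|_L.
\end{equation}
Moreover, $[f]_{L,Q}\le(2L+1)\|f\|_L$ for every single cube $Q\subseteq[0,1]^d$.
\end{theorem}

The sum in (\ref{shrink}) has $b^J$ terms, while $H$ is only of order $\log b$. The large factor $15b^2$ is paid once per layer, not once per generation.

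\begin{proof}
Let $v_L$ be the supremum of $(2H)^{-j}\sum_{Q\in\cQ_j}[f]_{L,Q}$ over all $j\ge0$ and all $f$ with $\|f\|_L\le1$. Clearly $v_0=0$. Suppose that $v_L$ is finite, let $\|f\|_L\le1$, and put $u_j:=(2H)^{-j}\sum_{Q\in\cQ_j}z(f,Q)$. Then $u_0\le\Lip(f)\le1$, and Lemma \ref{generation} gives
\[
u_{j+1}\le\tfrac12u_j+b^2v_L.
\]
Hence $u_j\le1+2b^2v_L$ for all $j$. By Lemma \ref{layer},
\[
(2H)^{-j}\sum_{Q\in\cQ_j}[\sigma(f)]_{L+1,Q}\le5(v_L+1+2b^2v_L).
\]
Since $[\cdot]_{L+1,Q}$ is a seminorm, Proposition \ref{gauge}(iv) shows that the right side also bounds $v_{L+1}$. Therefore $1+v_{L+1}\le15b^2(1+v_L)$, which proves (\ref{shrink}).

For the second claim, we prove by induction that $\|f_Q-f_Q(0)\|_L\le(2L+1)\|f\|_L$. This is clear for $L=0$. Assume it for $L$, let $\|f\|_L\le1$, and put $g=\sigma(f_Q)-\sigma(f_Q(0))$. If $f$ has no zero in $Q$, then $g$ is $0$ or $f_Q-f_Q(0)$, so $\|g\|_{L+1}\le2L+2$ by Proposition \ref{gauge}(ii). If $f$ has a zero in $Q$, then $|f_Q(0)|\le1$. Hence $\|f_Q\|_L\le2L+2$ and $\|g\|_{L+1}\le2L+3$. Proposition \ref{gauge}(iv) completes the induction.
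\end{proof}

Next we choose the labels to be placed in each cube. This is the Rademacher argument of \cite{jwy}, taken modulo affine functions. Let $G_q:=q^{-1}\{0,\dots,q-1\}^d$, and let $\langle f\rangle$ denote the average of $f$ over $G_q$.

\begin{lemma}\label{labels}
There is $q_0=q_0(d)$ such that, for $q\ge q_0$ and $L\ge1$, some $\xi:G_q\to\{\pm1\}$ has the following property. If $\ell$ is affine and $\langle|\ell+g-\xi|\rangle\le\frac12$, then $\|g\|_L\gtrsim q^{d/2}/\sqrt L$.
\end{lemma}
\begin{proof}
For independent uniform signs, the expectation of
\[
L^{-1/2}\sup_{\|g\|_L\le1}\langle\xi g\rangle+\sup_{\|\ell\|_0\le1}\langle\xi\ell\rangle
\]
is $\lesssim q^{-d/2}$, by Lemma \ref{Rademacher} and Proposition \ref{gauge}(ii). Fix $\xi$ for which this sum is at most its expectation.

Let $\ell(y)=a\cdot y+a_0$ and $q\ge2$. Pairing the points of $G_q$ by reflection in the $i$-th coordinate gives $\langle|\ell|\rangle\ge|a_i|\langle|y_i-\langle y_i\rangle|\rangle\ge|a_i|/5$. Also $|a_0|\le\langle|\ell|\rangle+\|a\|_1$. So the hypothesis implies $\|\ell\|_0\lesssim\langle|\ell|\rangle\le\frac32+\|g\|_L$, and
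\[
\tfrac12\le\langle\xi(\ell+g)\rangle\lesssim q^{-d/2}\big(1+\sqrt L\,\|g\|_L\big).
\]
This gives the claim once $q$ is large enough.
\end{proof}

\begin{proposition}\label{hard}
Let $L\ge1$, $J\ge0$, $M=b^J$ and $q\ge q_0$, and let the root cube have side $\rho$. Put
\[
\Omega:=\bigcup_{Q\in\cQ_J}\Big(x_Q+\frac{\rho}{M}G_q\Big),\qquad A:=b\,(1\lor M^{1-t}q^{d-t}).
\]
Then $\Omega$ has $Mq^d$ points, with pairwise distances at least $\delta:=\rho/(Mq)$, and
\begin{equation}\label{cover}
|\Omega|\le A(\rho/\delta)^t,\qquad\cN_c(\Omega,r)\le1\lor A(\rho/r)^t\quad\text{for all }r>0.
\end{equation}
Moreover, there are labels $\omega:\Omega\to\{\pm1\}$ such that every $f$ with $|\Omega|^{-1}\sum_{x\in\Omega}|f(x)-\omega(x)|\le\frac14$ satisfies
\begin{equation}\label{cost}
\|f\|_L\gtrsim\frac{M^2q^{d/2}}{\rho\sqrt L\,(2H)^J(15b^2)^L}.
\end{equation}
If $J=0$, the factor $(15b^2)^L$ can be replaced by $2L+1$.
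\end{proposition}
\begin{proof}
The cubes in $\cQ_J$ are distinct cells of a grid, and $G_q\subset[0,1)^d$. So the points are distinct and lie in a translate of $\delta\bZ^d$. Their number is $Mq^d=M^{1-t}q^{d-t}(\rho/\delta)^t$.

If $r\ge\rho$, one ball covers $\Omega$. If $\rho/M\le r<\rho$, the first generation whose cubes have side at most $r$ has at most $b\rho/r\le A(\rho/r)^t$ members. If $u:=\rho/(Mr)>1$, each cube of $\cQ_J$ needs at most $\min\{q,u\}^d\le q^{d-t}u^t$ balls, and the total is at most $M^{1-t}q^{d-t}(\rho/r)^t$. This proves (\ref{cover}).

Define $\omega(x_Q+\rho y/M):=\xi(y)$, with $\xi$ from Lemma \ref{labels}. By Markov's inequality, the average error of $f$ is at most $\frac12$ on at least $M/2$ of the cubes. On each of them, Lemma \ref{labels} applied to $(\rho/M)f_Q$ gives
\[
\frac\rho M[f]_{L,Q}\gtrsim\frac{q^{d/2}}{\sqrt L}.
\]
Sum over these cubes and apply Theorem \ref{restriction}.
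\end{proof}

\begin{proof}[Proof of Theorem \ref{main} (Lower bounds)]
We may assume $\eta<\gamma-\alpha$. Since $H=C_d\log b$, we can fix $b$ so large that $2H\le b^\eta$. Then $(2H)^J\le M^\eta$. In Proposition \ref{hard}, take the root cube $[0,\rho]^d$ with $\rho=A^{-1/t}$. By (\ref{cover}), $\Omega\in\cS_t$ and $|\Omega|\le\delta^{-t}$. Given $N\ge1$, we choose a power $M$ of $b$ and an integer $q\ge q_0$ with the following orders of magnitude, which determine the order of $\rho$.
\[
\begin{array}{l|ccc}
&M&q&\rho\\\hline
t\le1&N^t&1&N^{t-1}\\
t>1,\ d\le4&N&1&1\\
t>1,\ d>4&N^{(d-t)/(d-1)}&N^{(t-1)/(d-1)}&1
\end{array}
\]
In each case $\delta\asymp1/N$, $M\lesssim N$ and $M^2q^{d/2}/\rho\asymp N^\gamma$. So, with $C=30b^2$, inequality (\ref{cost}) becomes
\begin{equation}\label{final cost}
C^L\|f\|_L\gtrsim N^{\gamma-\eta}.
\end{equation}

Let $\varphi$ be a smooth function supported in $[-\frac14,\frac14]^d$ with $\varphi(0)=1$. For a small constant $c>0$, the function
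\[
h(x):=c\,\delta^\alpha\sum_{y\in\Omega}\omega(y)\varphi\Big(\frac{x-y}{\delta}\Big)
\]
belongs to $\cH^\alpha$, because the summands have disjoint supports. It equals $c\delta^\alpha\omega$ on $\Omega$. Let $\mu$ be uniform on $\Omega$, and suppose that $\phi\in\NN(W,L,K)$ satisfies $\|\phi-h\|_{L^1(\mu)}\le c\delta^\alpha/4$. Applying (\ref{final cost}) to $f=\phi/(c\delta^\alpha)$, we get $C^LK\gtrsim N^{\gamma-\alpha-\eta}$. This is false when $N$ is a large enough multiple of $(C^LK)^{1/(\gamma-\alpha-\eta)}$. For this $N$, every $\phi\in\NN(W,L,K)$ therefore has
\[
\|\phi-h\|_{L^1(\mu)}\gtrsim N^{-\alpha}\gtrsim(C^LK)^{-\alpha/(\gamma-\alpha-\eta)}.
\]
Since $\eta$ is arbitrary, this proves part (2).

For part (3), take $b=2^d$, $J=0$ and $q\asymp N^{t/d}$. Then $\rho\asymp N^{t/d-1}$ and $\delta\asymp1/N$, and Proposition \ref{hard} gives $L^{3/2}\|f\|_L\gtrsim N^{\gamma_0}$ in place of (\ref{final cost}). The rest of the argument is unchanged.
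\end{proof}

\begin{remark}
For fixed $L$ and $\eta$, one set and one function give the uniform error bound in part (2) for all $K$. Let $a=2+1/t$. For each $j\ge1$, take the construction with $N=2^j$, shrink its root cube by a small multiple of $j^{-a}$, and move its corner to $(j^{1-a}/2,0,\dots,0)$. The bumps of all copies then have disjoint supports. By (\ref{cover}), the copies with $j\le r^{-1/a}$ are covered by $\lesssim r^{-1/a}+\sum_jj^{-at}r^{-t}\lesssim r^{-t}$ balls of radius $r$. The others lie within distance $r$ of a segment of length $\lesssim r^{1-1/a}$. So the union belongs to $\cS_t$ after shrinking by a constant factor. The estimates lose only powers of $j=\log_2N$, which are absorbed in $\eta$.
\end{remark}

\section{Applications to machine learning}\label{sec: application}

We now apply these results to the interpolation of data, to regression, and to the question of how much depth is needed when only the norm is limited.

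\subsection{Interpolation}

The number of weights needed to memorize separated points is well understood \cite{vardi}. The size of the weights has been studied for two-layer networks and well dispersed data in \cite{bubeck}. We determine the worst-case norm for deep networks in fixed dimension. Consider data sets of at most $\delta^{-t}$ points in $[0,1]^d$, with pairwise distances at least $\delta$ and labels in $[-1,1]$. Let $K^*_L(t,\delta)$ be the infimum of all $K$ such that each of these data sets is interpolated exactly by some $f$ with $\|f\|_L\le K$.

\begin{theorem}\label{interpolation}
For every $\eta>0$ there exist $C$ and $L_0$ such that, for all $L\ge L_0$ and all sufficiently small $\delta$,
\[
C^{-L}\delta^{-\gamma+\eta}\lesssim K_L^*(t,\delta)\lesssim\delta^{-\gamma-\eta}.
\]
\end{theorem}
\begin{proof}
For the lower bound, use (\ref{final cost}) with $N$ a small multiple of $1/\delta$, so that the set $\Omega$ has separation $\delta'\ge\delta$. It has at most $(\delta')^{-t}\le\delta^{-t}$ points.

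For the upper bound, let $x_1,\dots,x_m$ be the points and choose a dyadic $N\in(2/\delta,4/\delta]$. Given signs $y_1,\dots,y_m$, set $c_n=y_i$ whenever $n\in I_N$ and $\|Nx_i-n\|_\infty<1$, and $c_n=0$ otherwise. By the separation, this is well defined. The function $\sum_nc_n\chi(Nx-n)$ takes the value $y_i$ at $x_i$ and has at most $2^dm$ nonzero terms. By Corollary \ref{sparse}, some $f_y$ with $\|f_y\|_{L_0}\lesssim\delta^{-\gamma-\eta}$ satisfies $y_if_y(x_i)\ge\frac12$ for all $i$. The convex hull of the vectors $(f_y(x_i))_{i\le m}$ has support function at least $\frac12\|u\|_1$ in every direction $u$, so it contains $[-\frac12,\frac12]^m$. Hence all labels in $[-1,1]$ are interpolated by twice a convex combination of the $f_y$.
\end{proof}

\subsection{Regression}

Let $X_1,\dots,X_n$ be independent samples from a distribution $\mu$ that is concentrated on a set in $\cS_t$. We observe $Y_i=f_0(X_i)+\zeta_i$, where $f_0\in\cH^\alpha$ and the $\zeta_i$ are independent centered Gaussian variables with fixed variance, independent of the $X_i$. Let $T$ denote truncation to $[-1,1]$, and let $\cL_n(f):=\frac1n\sum_i(f(X_i)-Y_i)^2$. We consider the regularized estimator $\widehat f:=T\phi_{\widehat\theta}$, where $\widehat\theta$ is any measurable choice of parameters of width $W$ and depth $L$ such that
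\begin{equation}\label{estimator}
\cL_n(T\phi_{\widehat\theta})+\lambda\kappa(\widehat\theta)\le\inf_\theta\big\{\cL_n(T\phi_\theta)+\lambda\kappa(\theta)\big\}+\lambda.
\end{equation}
This penalty was analyzed for noiseless data in \cite{jwy}. Put $\lambda_n:=n^{-1/2}\log n$, which is just above the level at which the penalty dominates the Rademacher complexity.

\begin{theorem}\label{regression}
Let $0<\alpha<\gamma$ and $\eta>0$. There exist $c$ and $L_0$ such that the following hold for each fixed $L\ge L_0$, all large $n$ and all $W\ge n^c$. Implied constants may depend on $L$ and on the noise variance.
\begin{enumerate}[label=\textnormal{(\arabic*)},parsep=0pt]
\item If $\lambda=\lambda_n$, then
\[
\sup_{\mu,f_0}\bE\|\widehat f-f_0\|_{L^2(\mu)}^2\lesssim n^{-\frac{\alpha}{\alpha+\gamma}+\eta}.
\]
On homogeneous sets with $t\ge4$ and $\alpha<t/2$, the same estimator has rate $n^{-\frac{2\alpha}{2\alpha+t}+\eta}$.
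\item For every $\lambda\in[\lambda_n,1]$,
\[
\sup_{\mu,f_0}\bE\|\widehat f-f_0\|_{L^2(\mu)}^2\gtrsim n^{-\frac{\alpha}{\alpha+\gamma}-\eta}.
\]
\end{enumerate}
\end{theorem}

Networks of suitably limited size have rate $n^{-2\alpha/(2\alpha+t)+\eta}$ whenever the support has Minkowski dimension at most $t$ \cite{nakada}. So part (2) is a polynomial gap between the two forms of regularization whenever $\gamma>t/2$.

\begin{proof}
For $j\ge0$, define
\[
Z(f):=\|f-f_0\|_{L^2(\mu)}^2-\cL_n(f)+\cL_n(f_0),\qquad Z_j:=\sup_{\kappa(\theta)\le2^j}Z(T\phi_\theta).
\]
Up to sign, $Z(f)$ is the centered average of the variables $(f-f_0)^2(X_i)-2\zeta_i(f-f_0)(X_i)$. For $f=T\phi_\theta$, these are bounded by $4+4|\zeta_i|$, and they are $(4+2|\zeta_i|)$-Lipschitz functions of $\phi_\theta(X_i)$. Symmetrization, the contraction principle and Lemma \ref{Rademacher} give $\bE Z_j\lesssim2^j\sqrt{\log n/n}$. Hence $\bE Z_j\le\lambda2^j/8$ for large $n$. The Efron--Stein inequality gives $\operatorname{Var}Z_j\lesssim1/n$; see \cite{boucheron} for these tools. Using $(x-u)_+\le x^2/(4u)$ for $u>0$, we get $\bE(Z_j-\lambda2^j/4)_+\lesssim2^{-j}/(n\lambda)$. Splitting the range of $\kappa(\theta)$ dyadically,
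\[
\bE\sup_\theta\Big\{Z(T\phi_\theta)-\frac\lambda2\kappa(\theta)\Big\}\le\frac\lambda4+\sum_{j\ge0}\bE(Z_j-\lambda2^j/4)_+\lesssim\lambda.
\]
Combining this with (\ref{estimator}) and $|f_0|\le1$, we obtain, for every fixed $\theta$,
\[
\bE\|\widehat f-f_0\|^2_{L^2(\mu)}+\frac\lambda2\bE\kappa(\widehat\theta)\le\|\phi_\theta-f_0\|^2_{L^2(\mu)}+\lambda\kappa(\theta)+C\lambda.
\]
Let $\eta'>0$ be small and $K_\lambda:=\lambda^{-(\gamma-\alpha)/(\gamma+\alpha)}\in[1,\sqrt n]$. Choosing $\theta$ by Theorem \ref{main}(1) with $K=K_\lambda$ gives
\begin{equation}\label{oracle}
\bE\|\widehat f-f_0\|^2_{L^2(\mu)}+\lambda\,\bE\kappa(\widehat\theta)\lesssim\lambda^{\frac{2\alpha}{\gamma+\alpha}-\eta'}=\lambda^{1-\eta'}K_\lambda,
\end{equation}
uniformly in $\mu$ and $f_0$. This proves part (1). In the homogeneous case we use $t/2$ in place of $\gamma$.

For part (2), note that $T$ is a fixed network of depth one. By (\ref{oracle}) and Markov's inequality, there is a constant $C\ge1$ such that, for all $\mu$ and $f_0$, we have $\|\widehat f\|_{L+1}<K:=C\lambda^{-\eta'}K_\lambda$ with probability at least $\frac12$. Now let $\mu$ and $f_0$ be given by Theorem \ref{main}(2) for this $K$ and depth $L+1$. Then
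\[
\bE\|\widehat f-f_0\|^2_{L^2(\mu)}\gtrsim K^{-\frac{2\alpha}{\gamma-\alpha}-2\eta'}\gtrsim\lambda^{\frac{2\alpha}{\gamma+\alpha}+C'\eta'},
\]
where $C'$ depends only on $\alpha$ and $\gamma$. Since $\lambda\ge n^{-1/2}$, the claim follows when $\eta'$ is small enough.
\end{proof}

\subsection{Convex functions and logarithmic depth}

The restriction theorem also has consequences on the full cube. In one variable, every convex Lipschitz function is a limit of shallow networks of bounded norm \cite{savarese}. In two variables, Theorem \ref{main}(1) with $t=d=2$ and $\alpha$ close to $2$ shows that norm $\epsilon^{-\eta}$ and constant depth give error $\lesssim\epsilon$ on $\cH^2$. Bounded convex Lipschitz functions have the same order of metric entropy as $\cH^2$ \cite{bronshtein}, so one might expect the same bound for them. This is false.

\begin{theorem}\label{convex}
Let $d=2$ and $\eta>0$. There exists $C$ such that, for every sufficiently small $\epsilon>0$, some network $f$ of norm at most one and depth at most $C\log(1/\epsilon)$ has the following property. For all $L\ge1$,
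\[
\|\phi-f\|_\infty\le\epsilon\quad\Longrightarrow\quad\|\phi\|_L\gtrsim C^{-L}\epsilon^{-1/3+\eta}.
\]
The same implication holds for some convex $1$-Lipschitz function $f$ on $[0,1]^2$.
\end{theorem}
\begin{proof}
Let $P$ be as in Lemma \ref{pattern}, with $b=k^2$, and let the root cube be $[0,1]^2$. We first construct a map $U=(U_1,U_2)$ that equals $b(x-p)$ on the cell $p+[0,1/b]^2$, for every $p\in P$.

Choose a dyadic $N\in(4k,8k]$. The boxes in Lemma \ref{pattern}(i) are more than $2/N$ apart. So there is a sum $F_i(x)=\sum_{n\in I_N}c_n\chi(Nx-n)$ with $|c_n|\le1$ that takes the constant value $kp_i-m_i$ on the box with index $m$, where $p$ is the point of $P$ in that box. Set
\[
U_i(x):=b\big(\dist(x_i,k^{-1}\bZ)-k^{-1}F_i(x)\big).
\]
This map has the required values. By Proposition \ref{calculus}(ii), the first term in parentheses has norm parameter $\lesssim k$. By Corollary \ref{sparse} with $t=d=2$, the second has norm parameter $\lesssim k^{1+\eta}$ at depth $L_0$. The constants and $L_0$ do not depend on $k$. We fix $k$ so large that $U_i\in\cA(S,L_0,k^{3+2\eta})$ for some $S$, and $2H\le k^\eta$.

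Let $M=b^J$. For each $Q\in\cQ_J$ and $y\in[0,1]^2$, the $J$-fold iterate of $U$ maps $x_Q+y/M$ to $y$. The function $u(y)=|y_1-\frac12|$ belongs to $\NN(2,1,3)$. Let $\widetilde U$ be a network of depth $L_0$ and norm at most $k^{3+2\eta}$ that approximates $U$, and define
\[
f:=a\,u\circ\underbrace{\widetilde U\circ\dots\circ\widetilde U}_{J\text{ times}},\qquad a:=\tfrac13k^{-(3+2\eta)J}.
\]
By (N2), $f$ has norm at most one and depth $JL_0+1$. The Lipschitz constant of $\widetilde U$ on $\bR^2$ is bounded independently of its accuracy. So we can choose $\widetilde U$ such that $|f(x_Q+y/M)-au(y)|\le a/16$ for all $Q\in\cQ_J$ and $y\in[0,1]^2$.

Take the largest $J$ with $a/16\ge\epsilon$, so that $\epsilon\asymp k^{-(3+2\eta)J}$. The uniform distance from $u$ to the affine functions is $\frac14$. If $\|\phi-f\|_\infty\le\epsilon$, it follows from Proposition \ref{gauge}(i) that $[\phi]_{L,Q}\ge Ma/8$ for all $M$ cubes in $\cQ_J$. Theorem \ref{restriction} now gives
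\[
(15b^2)^L\|\phi\|_L\ge\frac{M^2a}{8(2H)^J}\gtrsim k^{(1-3\eta)J}\asymp\epsilon^{-(1-3\eta)/(3+2\eta)}.
\]
Since $\eta$ is arbitrary, this proves the first claim.

For the second claim, we use the known decomposition of a network into convex parts (see, e.g., \cite{zhang}). The set of differences $g_1-g_2$ of convex $1$-Lipschitz functions is convex and symmetric, and it contains the affine functions with $\|\ell\|_0\le1$. It is closed under $\sigma$, because $\sigma(g_1-g_2)=(g_1\lor g_2)-g_2$. By (N1), it contains every network of norm at most one. Write the network constructed above for accuracy $2\epsilon$ as $g_1-g_2$. Suppose that both $g_i$ had $\epsilon$-approximants $\phi_i$ of depths $L_i$ with
\[
\|\phi_i\|_{L_i}\le cC_1^{-L_i}\epsilon^{-1/3+2\eta},
\]
where $C_1=C^{1/\eta}$ and $c>0$ is a small constant. We may add the same constant to $g_1$ and $g_2$ so that both are at least $2$ on the square. Then $\|\phi_i\|_{L_i}\ge1$, which forces $C^{L_i}\le\epsilon^{-\eta}$. The network $\phi_1-\phi_2$, of depth $L_1\lor L_2$, now contradicts the first claim if $c$ is small enough. So one of $g_1,g_2$ satisfies the stated implication with $C_1$ and $2\eta$ in place of $C$ and $\eta$.
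\end{proof}

The network $f$ in this proof has norm at most one and depth of order $J$, while $\sum_{Q\in\cQ_J}[f]_{JL_0+1,Q}\gtrsim k^{(1-2\eta)J}$. So the exponential dependence on the depth in (\ref{shrink}) cannot be removed.

\section{Conclusions and future work}\label{sec: conclusion}

We have determined the approximation exponent of norm constrained ReLU networks on sets of given Minkowski dimension, for depths between a constant and a small multiple of $\log K$. On manifolds of dimension at least four, the exponent agrees with the one suggested by the Rademacher complexity. On general sets it does not, because the network must also pay for locating its input, and this cost multiplies the cost of storing the function values. The same exponent governs interpolation and regularized regression. Several questions remain open.
\begin{itemize}[parsep=0pt]
\item For depths between $\log K$ and $K^{o(1)}$, Theorem \ref{main} only places the exponent between $\gamma_0$ and $\gamma$. The proof of Theorem \ref{convex} shows that such networks can locate a point in our planar Cantor sets polynomially more cheaply. Finding the exponent in this range seems to need a different restriction theorem.
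\item Our bounds lose an arbitrarily small power of $K$, and the depth $L_0$ grows as this loss shrinks. We do not know the exact order of the error.
\item Theorem \ref{regression}(2) covers penalties that dominate the Rademacher complexity. It says nothing about smaller penalties, or about minimum norm interpolation.
\item We do not know whether the exponent $1/3$ in Theorem \ref{convex} is sharp. Nor do we know whether every convex Lipschitz function of two variables is a limit of networks of bounded norm and unlimited depth.
\end{itemize}

\end{document}
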